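# One Coin per Node: Distributed Metric Facility Location

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the results of Pandit and Pemmaraju (*PODC 2009*) on distributed *metric facility location*. The setting is the *CONGEST* model on the complete bipartite network of $m$ facilities and $n$ clients, where costs are integers of $O(\log N)$ bits and $N=m+n$. We show that a three-round algorithm, in which every node tosses a single coin, has expected cost at most $6.2\cdot OPT$. Independent repetition then gives both of their results: a 7-approximation in $O(\log m+\log n)$ rounds with high probability and, for all positive integers $k_1,k_2$, an $O(n^{3/k_1}m^{2/k_2})$-approximation in $k_1k_2+4$ rounds with probability at least $1-1/(m^2n^3)$. If a node may send different messages to different neighbors, the 7-approximation takes only $O(1)$ rounds with high probability. The analysis rests on one induction over the facilities and uses no linear programming, independent sets, ruling sets or concentration bounds.

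**Keywords:** Facility Location, Approximation Algorithms, Bounded Message Size, Randomized Algorithms.

## 1. INTRODUCTION

How good a solution can a network find if it may communicate only a few times, and only in short messages? Moscibroda and Wattenhofer [11] studied this question for facility location with arbitrary connection costs, and Pandit and Pemmaraju [12] took up the metric case. This paper gives a simpler route to the guarantees of [12].

An instance of *facility location* consists of a set $F$ of $m\ge1$ facilities with opening costs $f_i\ge 0$, a set $C$ of $n\ge1$ clients, and connection costs $c_{ij}\ge0$ for $i\in F$, $j\in C$. A solution opens a nonempty set $S\subseteq F$ and pays

$$\mathrm{cost}(S)=f(S)+\sum_{j\in C}\min_{i\in S}c_{ij},\qquad\text{where } f(S)=\sum_{i\in S}f_i .$$

We write $OPT$ for the least cost of a solution. The instance is *metric* if $c_{ij}\le c_{ij'}+c_{i'j'}+c_{i'j}$ for all facilities $i,i'$ and clients $j,j'$.

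Pandit and Pemmaraju obtain a 7-approximation in $O(\log m+\log n)$ rounds by combining the Jain–Vazirani primal-dual method [8] with a randomized maximal independent set algorithm. Their main theorem [12, Theorem 16] is a trade-off: for $k=k_1k_2$ with $k_2=O(\log m/\log\log m)$, an algorithm with $k$ iterations achieves the factor $O(n^{3/k_1}m^{2/k_2})$ with high probability. Each iteration takes a constant number of communication rounds. The proof interleaves the growth of dual variables with a multi-stage random sparsification.

Later work improved these bounds in two directions. Briest et al. [3] obtained the factor $1.861+\varepsilon$ using polynomially many rounds, and observed that the logarithmic-round algorithm of [12] can be tuned to $3+\varepsilon$. In the direction of speed, Berns, Hegeman and Pemmaraju [2] reduced the problem on a clique network to computing a ruling set, which can now be done there in $O(1)$ rounds [4]. Hegeman and Pemmaraju [7] carried the reduction to the bipartite network and obtained the factor 288 in expected $O((\log\log N)^3)$ rounds. These proofs need both the reduction and a separate analysis of a ruling set algorithm. For *uniform* opening costs, Gehweiler, Lammersen and Sohler [6] gave a three-round constant-factor algorithm on a clique. Czumaj et al. [5] gave a local rule for uniform costs that avoids ruling sets, and used it for massively parallel computation in Euclidean space.

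**Our results.** We work in the model of [12]. The network is the complete bipartite graph on $F\cup C$, with $N=m+n$ nodes. Each node initially knows its ID and the costs of its incident edges, and each facility knows its opening cost. Rounds are synchronous, local computation takes polynomial time, and messages have $O(\log N)$ bits. As in [12], every ID and cost fits in a message; concretely, we take them to be $O(\log N)$-bit integers. An algorithm uses *local broadcast* if in each round a node sends one and the same message to all its neighbors. "With high probability" means with probability at least $1-N^{-c}$, for any fixed $c$.

Section 2 presents a three-round local broadcast algorithm with expected cost at most $6.2\cdot OPT$ on metric instances. Section 3 derives both results of [12] from it by Markov's inequality, still with local broadcast and with no restriction on $k_2$ (Theorem 6). It also shows that point-to-point messages give a 7-approximation in $O(1)$ rounds with high probability (Theorem 7). We know of no earlier constant-round, constant-factor algorithm for arbitrary opening costs on the bipartite network.

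Several ingredients are borrowed. The radii are those of Mettu and Plaxton [9]. The inequality behind our lower bound comes from their charging argument (see also [7, Lemma 4]), and minimizing over facilities on behalf of each client follows [2, 7]. Opening a facility with probability equal to a client's budget divided by the opening cost is Meyerson's idea [10]. Choosing the cheapest facility in an enlarged ball goes back to Shmoys, Tardos and Aardal [13].

The closest argument is that of Czumaj et al. [5] for uniform costs. They combine independent sampling with the opening of local minima. Then, in the spirit of An, Norouzi-Fard and Svensson [1], they follow a random chain of points and show that each step either halves the radius or stops with constant probability. We use the same dichotomy. What we add is a pair of opening rules that handles arbitrary opening costs and makes the chain deterministic. Different steps of the chain depend on disjoint sets of coins, so a one-step induction suffices.

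## 2. THREE-ROUND ALGORITHM

### 2.1 Background

Let $d$ be the shortest-path distance in the network with edge lengths $c_{ij}$, and let $d(v,S)=\min_{i\in S}d(v,i)$. In a metric instance, any three consecutive edges of a path can be replaced by one edge without increasing its length. Hence $d(i,j)=c_{ij}$ for all $i\in F$ and $j\in C$.

The *radius* of facility $i$ is the least $r_i\ge0$ such that

$$\sum_{j\in C}w_{ij}=f_i,\qquad\text{where } w_{ij}=\max\{r_i-c_{ij},\,0\}. \tag{1}$$

It exists because the left side, as a function of $r_i$, is continuous, vanishes at $0$ and is unbounded. Think of $w_{ij}$ as the share of $f_i$ that facility $i$ asks client $j$ to pay. With its connection cost included, $j$ would then pay $c_{ij}+w_{ij}=\max\{r_i,c_{ij}\}$.

Number the facilities $1,\dots,m$ so that $r_1\le\dots\le r_m$, breaking ties by ID. For each client $j$ let

$$\alpha_j=\min_{i\in F}\max\{r_i,c_{ij}\},$$

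and let its *favorite* $\sigma(j)$ be the first facility that attains this minimum. Thus

$$\alpha_j=c_{\sigma(j)j}+w_{\sigma(j)j},\qquad r_{\sigma(j)}\le\alpha_j,\qquad c_{\sigma(j)j}\le\alpha_j. \tag{2}$$

Put $L=\sum_{j\in C}\alpha_j$.

**LEMMA 1.** *$L\le OPT$.*

PROOF. Suppose that an optimal solution opens $I$ and connects each client $j$ to $\phi(j)\in I$. Then $\alpha_j\le c_{\phi(j)j}+w_{\phi(j)j}$. Sum over $j$. By (1), the shares of the clients connected to any one $i\in I$ add up to at most $f_i$. □

### 2.2 Overview of Algorithm

Each client pays its share to its favorite only. The *defectors* of facility $i$, and the fraction of $f_i$ that they leave unpaid, are

$$A_i=\{j\in C: c_{ij}<r_i,\ \sigma(j)\ne i\},\qquad x_i=\sum_{j\in A_i}\frac{w_{ij}}{f_i}\in[0,1].$$

If $f_i=0$, then $r_i=0$, so $A_i$ is empty and $x_i=0$.

A facility will open with probability equal to the fraction of its cost that has been paid. In addition, each client $j$ gambles a further $\alpha_j$ on its *backup* $\tau(j)$, a cheapest facility among those with $c_{ij}\le2\alpha_j$. By (2) there is such a facility. The point of the second rule is that a facility which is unlikely to open has many defectors, and their gambles are likely to open something nearby.

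---

**Algorithm 1** Three-round algorithm (all coins are independent)

**Round 1.** Each facility $i$ broadcasts $f_i$ and $r_i$.

**Round 2.** Each client $j$ tosses a coin that shows heads with probability $\min\{1,\alpha_j/f_{\tau(j)}\}$, read as $1$ if $f_{\tau(j)}=0$. It broadcasts $\alpha_j$, $\sigma(j)$, $\tau(j)$ and the outcome.

**Round 3.** Each facility $i$ tosses a coin that shows heads with probability $1-x_i$. It opens if this coin shows heads, or if some client $j$ with $\tau(j)=i$ got heads. It broadcasts whether it is open.

Each client then connects to a nearest open facility.

---

Every message carries its sender's ID, and facilities are named by their IDs. Each node can compute what it needs from its input and the preceding round. By (1), a positive radius $r_i$ equals $f_i+\sum_{j:\,c_{ij}<r_i}c_{ij}$ divided by the number of terms in this sum. So all radii, and hence all $\alpha_j$, are fractions of $O(\log N)$ bits.

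### 2.3 Analysis

Let $S$ be the set of facilities opened by Algorithm 1. We first observe that clients defect only to earlier facilities.

**LEMMA 2.** *If $j\in A_i$, then $\alpha_j\le r_i$ and $\sigma(j)<i$.*

PROOF. Since $c_{ij}<r_i$, we have $\alpha_j\le\max\{r_i,c_{ij}\}=r_i$. If $\sigma(j)>i$, then $\alpha_j\ge r_{\sigma(j)}\ge r_i$, so the earlier facility $i$ also attains the minimum that defines $\alpha_j$. This contradicts the choice of $\sigma(j)$. Finally, $\sigma(j)\neq i$ by the definition of $A_i$. □

In particular $A_1=\emptyset$, so facility 1 always opens and $S$ is a solution.

**LEMMA 3.** *$E[f(S)]\le\sum_{j\in C}\big(w_{\sigma(j)j}+\alpha_j\big)$.*

PROOF. The coin of facility $i$ incurs an expected opening cost of $(1-x_i)f_i$, which equals $\sum_{j:\,\sigma(j)=i}w_{ij}$ by (1). The coin of client $j$ incurs an expected opening cost of at most $\alpha_j$. □

The next lemma is the heart of the proof.

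**LEMMA 4.** *Every facility $i$ satisfies $E[d(i,S)]\le4.2\,r_i$.*

PROOF. Let $S_i\subseteq S$ be the set opened by the coins of the facilities $1,\dots,i$ and of the clients $j$ with $\sigma(j)<i$. These sets grow with $i$, and all of them contain facility 1. We prove by induction on $i$ that $E[d(i,S_i)]\le4.2\,r_i$.

If $A_i=\emptyset$, then $i\in S_i$ with certainty. This includes the case $i=1$. Otherwise $r_i>0$ and $f_i>0$, and we put

$$h=\min_{j\in A_i}\sigma(j),\qquad \theta=r_h/r_i .$$

By Lemma 2, $h<i$, and so $\theta\le1$. A client $j\in A_i$ with $\sigma(j)=h$ shows that $d(i,h)\le c_{ij}+c_{hj}\le r_i+\alpha_j\le2r_i$. Therefore

$$d(i,S_i)\le Y:=2r_i+d(h,S_h),\qquad E[Y]\le(2+4.2\,\theta)\,r_i, \tag{3}$$

where the second inequality is the induction hypothesis. If $\theta\le1/2$, this is at most $4.1\,r_i$ and we are done.

Suppose that $\theta>1/2$. Every $j\in A_i$ has

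$$\alpha_j\ge r_{\sigma(j)}\ge r_h=\theta r_i>c_{ij}/2 .$$

So $i$ was a candidate for the backup of $j$, which gives $f_{\tau(j)}\le f_i$. The probability $q$ that all clients in $A_i$ get tails therefore satisfies

$$q\le\prod_{j\in A_i}e^{-\alpha_j/f_i}\le\prod_{j\in A_i}e^{-\theta w_{ij}/f_i}=e^{-\theta x_i}. \tag{4}$$

Here we used $1-\min\{1,z\}\le e^{-z}$ and $\alpha_j\ge\theta r_i\ge\theta w_{ij}$.

There are three possibilities.

- If the coin of $i$ shows heads, then $d(i,S_i)=0$.
- If some $j\in A_i$ gets heads, then $\tau(j)\in S_i$ by Lemma 2, and $d(i,S_i)\le c_{ij}+2\alpha_j\le3r_i$.
- If neither happens, we use the bound $d(i,S_i)\le Y$.

The variable $Y$ depends only on the coins of the facilities $1,\dots,h$ and of the clients with $\sigma(j)<h$. Since $i>h$, and $\sigma(j)\ge h$ for all $j\in A_i$, it is independent of the coins of $i$ and of $A_i$. Hence, by (3),

$$\frac{E[d(i,S_i)]}{r_i}\le x_i\big(3(1-q)+q\,(2+4.2\,\theta)\big)=3x_i+x_i\,q\,(4.2\,\theta-1).$$

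Now $4.2\,\theta-1\le3.2\,\theta$ because $\theta\le1$. By (4) and the inequality $ze^{-z}\le1/e$, the right side is at most

$$3+3.2\,\theta x_i\,e^{-\theta x_i}\le3+3.2/e<4.2. \qquad\square$$

**LEMMA 5.** *$E[\mathrm{cost}(S)]\le6.2\,L\le6.2\cdot OPT$.*

PROOF. For each client $j$ we have $d(j,S)\le c_{\sigma(j)j}+d(\sigma(j),S)$. Lemmas 3 and 4, followed by (2), give

$$E[\mathrm{cost}(S)]\le\sum_{j\in C}\big(w_{\sigma(j)j}+\alpha_j+c_{\sigma(j)j}+4.2\,r_{\sigma(j)}\big)\le6.2\sum_{j\in C}\alpha_j .$$

Lemma 1 completes the proof. □

## 3. THE $k$-ROUND ALGORITHM

### 3.1 Repeated Trials

A *trial* is an execution of Rounds 2 and 3 of Algorithm 1 with fresh coins. Two more rounds tell every node how good its outcome $S$ is. In the first, each client $j$ broadcasts $d(j,S)$ and $f(S)$, both of which it knows. Every facility can now compute $\mathrm{cost}(S)$, and it already knows $L$ from the values $\alpha_j$. In the second, the facilities broadcast $\mathrm{cost}(S)$ and a bit that says whether $\mathrm{cost}(S)\le7L$.

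Trials do not depend on one another, so we can start one in every round. Trial $s$ then occupies rounds $s+1,\dots,s+4$. At most four trials are in progress at a time, so messages still have $O(\log N)$ bits.

**THEOREM 6.** *Metric facility location on the complete bipartite network, with $O(\log N)$-bit integer costs, has the following CONGEST algorithms, both using only local broadcast.*

*(a) For every integer $k\ge1$, there is an algorithm that runs in $k+4$ rounds and, for every $\lambda\ge1$, outputs a $6.2\lambda$-approximation with probability at least $1-\lambda^{-k}$. In particular, if $k=k_1k_2$ for positive integers $k_1,k_2$, it outputs a $6.2\,n^{3/k_1}m^{2/k_2}$-approximation with probability at least $1-1/(m^2n^3)$.*

*(b) There is an algorithm whose output is always a 7-approximation. It takes fewer than 13 rounds in expectation, and $O(\log m+\log n)$ rounds with high probability.*

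PROOF. By Lemma 5 and Markov's inequality, a trial costs more than $6.2\lambda L$ with probability at most $1/\lambda$. (If $L=0$, every trial costs $0$.) Recall also that $L\le OPT$.

For (a), run $k$ trials and keep the first one of least cost. All $k$ trials exceed $6.2\lambda L$ with probability at most $\lambda^{-k}$. For $\lambda=n^{3/k_1}m^{2/k_2}$ and $k=k_1k_2$, this probability is $n^{-3k_2}m^{-2k_1}\le1/(m^2n^3)$.

For (b), keep the first trial of cost at most $7L$. Each trial fails this test with probability at most $6.2/7=31/35$. So the expected number of trials is at most $35/4$, and more than $t$ trials are needed with probability at most $(31/35)^t$. □

Part (a) contains Theorem 16 of [12], and part (b) contains the logarithmic-round result of that paper. The bound in the abstract of [12] is the choice $\lambda=m^{2/\sqrt k}n^{3/\sqrt k}$. The choice $\lambda=N^{c/k}$ gives the better factor $6.2\,N^{c/k}$ with probability at least $1-N^{-c}$.

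### 3.2 Simultaneous Trials

The results of [12] are now proved. We add that, without the restriction to local broadcast, logarithmically many trials fit into a constant number of rounds.

**THEOREM 7.** *In the setting of Theorem 6, but with point-to-point messages, there is an algorithm whose output is always a 7-approximation and which takes $O(1)$ rounds with high probability.*

PROOF. All nodes learn $m$ and $n$ in two rounds. Run a batch of $t=\lfloor\log_2N\rfloor$ trials together, with outcomes $S^1,\dots,S^t$. The values $\alpha_j$, $\sigma(j)$ and $\tau(j)$ are the same in all trials, so Rounds 2 and 3 need only one bit per trial in addition to these values.

It remains to evaluate the trials. The larger side of the network (the facilities, if $m=n$) has at least $N/2\ge t$ nodes. Put the node with the $s$-th smallest ID on that side in charge of trial $s$. The nodes on the other side know these IDs.

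- If $m\ge n$, each client $j$ sends $s$, $d(j,S^s)$ and $f(S^s)$ to the facility in charge of trial $s$.
- If $m<n$, each client first tells each facility $i$, using $t$ bits, in which trials it connects to $i$. Facility $i$ then knows its own part of $\mathrm{cost}(S^s)$, namely $f_i$ if it is open, plus the connection costs of its clients. It sends $s$ and this part to the client in charge of trial $s$.

In both cases the node in charge computes $\mathrm{cost}(S^s)$ and broadcasts it along with $s$. The other side broadcasts the index and cost of the first cheapest trial, and the facilities announce whether this cost is at most $7L$. If it is not, a new batch starts.

A batch takes $O(1)$ rounds and fails with probability at most $(31/35)^t=N^{-\Omega(1)}$. Hence, for any fixed $c$, a constant number of batches suffices with probability at least $1-N^{-c}$. □

## 4. CONCLUSIONS

Both guarantees of Pandit and Pemmaraju follow from one experiment, in which a facility opens with probability equal to the fraction of its cost that has been paid and each client gambles on a cheap facility nearby. The restriction on $k_2$ in [12] came from the sparsification step, and it disappears along with that step.

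We have not optimized the constant 6.2, and slower algorithms achieve better factors [3]. It would be interesting to know the best factor attainable in a constant number of rounds on the bipartite network, and whether a deterministic algorithm can achieve a constant factor that quickly.
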